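\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Standing Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\RR}{\mathcal R(\lambda)}

\title{Callable convertible bonds under liquidity constraints:\\ a short proof by scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Hobson, Liang and Wang's explicit solution of the perpetual callable convertible bond problem. The stock is a geometric Brownian motion, both players act only at the event times of a Poisson process, and a proportion $m$ of the bond is converted in a tie. As in their theorem, $m\in[0,1]$ is arbitrary when the drift is less than the sum of the interest rate and the Poisson rate, and $m=0$ otherwise. The proof rests on the observation that, for fixed stopping times, the payoff is an affine function of the initial stock price with non-negative coefficients. This forces both players to use thresholds. One identity then locates the threshold and decides who stops first, for all these drifts and priorities at once.
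\end{abstract}

\section{Introduction}

A perpetual callable convertible bond pays coupons until one of two parties ends the contract. The bondholder can do so by exchanging the bond for stock, and the firm can do so by paying a surrender price $K$. To price the bond we must find its value together with an optimal rule for each party.

Since one party's gain is the other's loss, this is a zero-sum Dynkin game. The classical theory of such games in discrete time, see Neveu \cite{Neveu}, assumes the order condition, under which the maximiser receives less by stopping than by being stopped. For the bond this fails whenever the stock price exceeds $K$. Pure equilibria of games with unordered payoffs are studied by Guo \cite{Guo} and Christensen et al \cite{CLN}.

S\^{\i}rbu et al \cite{SPS} and S\^{\i}rbu and Shreve \cite{SS} analysed convertible bonds as games in continuous time. Dupuis and Wang \cite{DW} introduced optimal stopping at the event times of a Poisson process, and Liang and Sun \cite{LS} imposed this liquidity constraint on Dynkin games and on the bond. Hobson, Liang and Wang \cite{HLW} corrected the analysis of the bond in \cite{LS} and allowed a proportion $m$ of the bond to be converted in a tie. Their pricing theorem \cite[Theorem 6.1]{HLW} gives the value and a saddle point explicitly. It assumes that the stock is a geometric Brownian motion with drift $\mu$, and that $\mu<\lambda+r$ or $m=0$, where $\lambda$ is the Poisson rate and $r$ the interest rate. There are three regimes, according to whether $K$ is small, moderate or large.

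The proof in \cite{HLW} reduces the game to an optimal stopping problem for one of the players, and solves these problems in five propositions. In each, a candidate is written down and shown to satisfy the required inequalities. This uses bounds on characteristic roots and signs of coefficients, with different arguments for different positions of $\mu$ relative to $r$ and $\lambda+r$, as well as a uniform integrability estimate.

We prove the same theorem (Theorem~\ref{thm:main}), under the same assumptions, by establishing the inequalities before computing anything. A contraction gives the value $V$. The payoff is affine in the initial price $x$, so $V(x)$ is nondecreasing and $V(x)/x$ is decreasing. Hence the set $\{V(x)\ge K\}$, where the firm wants to call, and the set $\{V(x)\le x\}$, where the bondholder wants to convert, are both half-lines. At the first point of their union $V$ satisfies a single identity, \eqref{eq:key}, which yields both thresholds and the boundary between the moderate and large regimes. There is no candidate to verify, and the argument does not split according to the drift. No result of \cite{HLW} is used. We do not revisit its general theorems on Dynkin games or its analysis of the limit $\lambda\to\infty$.

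The tools are standard. Contractions for discounted games go back to Shapley \cite{Shapley}, and the martingale argument of Section~\ref{sec:game} follows \cite{Neveu}. Under the order condition the recursion we use appears in \cite{LS}. Hobson, Liang and Wang \cite{HLW2} describe the stopping sets of Poisson constrained games with $m=1$ by comparing the value with the payoffs, and Lange and Ralph \cite{LR} develop the fixed point approach for one player. Lempa \cite{Lempa} locates Poisson stopping thresholds using the Green function. Scaling in the initial price goes back to Merton \cite{Merton}, and Hobson \cite[Theorem 3.2]{Hobson} uses it to prove convexity in Poisson stopping problems. Convexity can fail in games, see Ekstr\"om and Villeneuve \cite{EV}, but the two monotonicity properties above survive an infimum as well as a supremum. Our contribution is to show that they replace the case analysis of \cite{HLW}.

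The paper is organised as follows. Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:game} shows that the game has a value, and Section~\ref{sec:shape} finds the stopping regions. The pricing theorem is stated and proved in Section~\ref{sec:pricing}, and Section~\ref{sec:m} deduces the dependence on $m$. The appendix translates our formul\ae{} into those of \cite{HLW}.

\section{Problem specification and an auxiliary result}\label{sec:problem}

\subsection{The bond problem}

Fix $r,\lambda,\nu,P,K>0$, $\mu\in\mathbb R$ and $m\in[0,1]$. Let $W$ be a Brownian motion and let $T_1<T_2<\cdots$ be the event times of an independent Poisson process of rate $\lambda$, with $T_\infty=\infty$. Let $(\mathcal G_t)$ be the usual augmentation of the filtration generated by the two processes. With $s=\nu^2/2$, the stock price started at $x>0$ is
\[
X_t=X^x_t=x\exp\big((\mu-s)t+\nu W_t\big).
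\]
The bondholder chooses $\tau$ and the firm chooses $\sigma$ from the set $\RR$ of $(\mathcal G_t)$-stopping times with values in $\{T_1,T_2,\dots,T_\infty\}$. Coupons are paid at rate $rP$, and a tie at price $y$ pays $g(y)=my+(1-m)K$. With $\xi=\tau\wedge\sigma$, the bondholder receives
\begin{equation}\label{eq:payoff}
R^x(\tau,\sigma)=P(1-e^{-r\xi})+e^{-r\xi}\big(X^x_\xi\1_{\{\tau<\sigma\}}+K\1_{\{\sigma<\tau\}}+g(X^x_\xi)\1_{\{\tau=\sigma\}}\big)
\end{equation}
on $\{\xi<\infty\}$, and $P$ on $\{\xi=\infty\}$. Set $J^x(\tau,\sigma)=\E[R^x(\tau,\sigma)]\in[0,\infty]$. A pair $(\tau^*,\sigma^*)$ is a saddle point if
\[
J^x(\tau,\sigma^*)\le J^x(\tau^*,\sigma^*)\le J^x(\tau^*,\sigma)\qquad\text{for all }\tau,\sigma\in\RR .
\]
In that case $\inf_\sigma\sup_\tau J^x=\sup_\tau\inf_\sigma J^x=J^x(\tau^*,\sigma^*)$, and this number is the value of the game.

\begin{assumption}\label{ass}
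Either $\mu<\lambda+r$ or $m=0$.
\end{assumption}

Otherwise the choice $\tau=T_1$ already has infinite expected payoff.

For a Borel set $S$, let $\eta_S$ be the first $T_n$ with $X_{T_n}\in S$, or $\infty$ if there is none. We write $\eta_y=\eta_{[y,\infty)}$ and $\gamma=\eta_K$.

\begin{remark}
In \cite{HLW} the payoff on $\{\xi=\infty\}$ is the limit of the tie payoff, which equals $P$ on $\{\gamma=\infty\}$. All our optimal rules are at most $\gamma$, so the saddle point inequalities involve this payoff only on $\{\gamma=\infty\}$. Theorem~\ref{thm:main} therefore holds for either convention.
\end{remark}

\subsection{The transition operator}

Define
\[
\Gamma f(x)=\E\big[e^{-rT_1}f(X^x_{T_1})\big],\qquad q=\Gamma 1=\frac{\lambda}{\lambda+r},\qquad p=\E\big[P(1-e^{-rT_1})\big]=(1-q)P .
\]
If $\mu<\lambda+r$ then $\Gamma$ multiplies the identity function by $\lambda/(\lambda+r-\mu)$. So $\Gamma$ preserves the class of Borel functions bounded in modulus by a multiple of $1+mx$.

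Let $\mathcal L_\lambda f=sx^2f''+\mu xf'-(\lambda+r)f$. Then $\mathcal L_\lambda x^\theta=Q_\lambda(\theta)x^\theta$, where
\[
Q_\lambda(\theta)=s\theta(\theta-1)+\mu\theta-(\lambda+r)=s(\theta-a)(\theta-b),\qquad b<0<a .
\]
The roots $a,b$ are called $\alpha_\lambda,\beta_\lambda$ in \cite{HLW}. Let $\beta<0<\alpha$ be the roots of $Q_0$. Since $Q_\lambda(\alpha)=-\lambda$,
\begin{equation}\label{eq:lambda}
\lambda=s(a-\alpha)(\alpha-b),
\end{equation}
and in particular $a>\alpha$. Since $Q_\lambda(1)=\mu-\lambda-r$, Assumption~\ref{ass} says that $a>1$ or $m=0$. Equivalently, $1+mx=o(x^a)$ as $x\to\infty$.

The next lemma recalls the classical Green function of $X$.

\begin{lemma}\label{lem:green}
Suppose that $f$ is continuous on $(0,\infty)$ and bounded in modulus by a multiple of $1+mx$. Then
\begin{equation}\label{eq:green}
\Gamma f(x)=\frac{\lambda}{s(a-b)}\left(\int_0^x\Big(\frac xy\Big)^{b}f(y)\frac{dy}y+\int_x^\infty\Big(\frac xy\Big)^{a}f(y)\frac{dy}y\right).
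\end{equation}
Further, $w=\Gamma f$ is $C^2$ and satisfies
\begin{equation}\label{eq:first}
xw'(x)-bw(x)=\frac\lambda s\int_x^\infty\Big(\frac xy\Big)^{a}f(y)\frac{dy}y,
\qquad\qquad \mathcal L_\lambda w+\lambda f=0 .
\end{equation}
\end{lemma}

\begin{proof}
For $f(y)=y^\theta$ with $b<\theta<a$, both sides of \eqref{eq:green} equal $-\lambda x^\theta/Q_\lambda(\theta)$. These moments determine a finite measure on $(0,\infty)$, so \eqref{eq:green} holds in general. Let $D=x\frac{d}{dx}$. Applying $D-b$ to \eqref{eq:green} gives the first equation in \eqref{eq:first}. Applying $s(D-a)$ to that equation gives the second, since $\mathcal L_\lambda=s(D-a)(D-b)$.
\end{proof}

\section{The Dynkin game at the event times}\label{sec:game}

\begin{lemma}\label{lem:fixed}
There is a unique Borel function $V:(0,\infty)\to\mathbb R$ such that
\begin{equation}\label{eq:bellman}
V=p+\Gamma h,\qquad\text{where}\quad h(y)=\big(V(y)\vee y\big)\wedge K+m(y-K)^+ .
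\end{equation}
\end{lemma}

\begin{proof}
Write \eqref{eq:bellman} as $V=\Phi V$. For any Borel $f_1,f_2$, the difference $\Phi f_1-\Phi f_2$ is bounded by $qK$ and by $q\sup|f_1-f_2|$. So $\Phi$ takes all its values in the complete metric space of Borel functions at finite uniform distance from $\Phi 0$, and it is a contraction there.
\end{proof}

From now on $V$ and $h$ are as in \eqref{eq:bellman}. Note that $0\le h(y)\le K+my$. We call a pair $(S_b,S_f)$ of Borel sets \emph{compatible} if both contain $[K,\infty)$ and, for $0<y<K$,
\[
V(y)\le y\ \text{ on }S_b,\qquad V(y)\ge y\ \text{ off }S_b,\qquad
V(y)\ge K\ \text{ on }S_f,\qquad V(y)\le K\ \text{ off }S_f .
\]
One such pair is $S_b=\{y:V(y)\le y\}\cup[K,\infty)$, $S_f=\{y:V(y)\ge K\}\cup[K,\infty)$.

\begin{proposition}\label{prop:verify}
If $(S_b,S_f)$ is compatible then $(\eta_{S_b},\eta_{S_f})$ is a saddle point. In particular, the game has value $V(x)$.
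\end{proposition}

\begin{proof}
Let $Y_n=P(1-e^{-rT_n})+e^{-rT_n}h(X_{T_n})\ge0$ for $n\geq1$, and let $Y_\infty=P$. Each $Y_n$ is integrable. By \eqref{eq:bellman} and the strong Markov property,
\begin{equation}\label{eq:drift}
\E[Y_1]=V(x),\qquad \E[Y_{n+1}-Y_n\mid\mathcal G_{T_n}]=e^{-rT_n}(V-h)(X_{T_n}).
\end{equation}
Consider any $\tau,\sigma$ with $\tau\wedge\sigma\le\gamma$, and write $\tau\wedge\sigma=T_N$. On $\{N>n\}$ we have $X_{T_n}<K$, so $|Y_n-P|\le e^{-rT_n}(P\vee K)$. By monotone and bounded convergence,
\begin{equation}\label{eq:limit}
\E[Y_{n\wedge N}]=\E[Y_N\1_{\{N\le n\}}]+\E[Y_n\1_{\{N>n\}}]\longrightarrow\E[Y_N].
\end{equation}

Take $\sigma=\eta_{S_f}$ and any $\tau$. By compatibility,
\[
h(y)=V(y)\vee y\ \text{ off }S_f,\qquad h(y)=K\vee g(y)\ \text{ on }S_f .
\]
So $h\ge V$ at each event time before $T_N$, and $\E[Y_N]\le V(x)$ by \eqref{eq:drift} and \eqref{eq:limit}. If the game ends at a price $y\notin S_f$ then the payment is $y$, and if it ends at $y\in S_f$ then the payment is $K$ or $g(y)$. Thus $R^x(\tau,\sigma)\le Y_N$, and $J^x(\tau,\eta_{S_f})\le V(x)$.

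Now take $\tau=\eta_{S_b}$ and any $\sigma$. This time
\[
h(y)=V(y)\wedge K\ \text{ off }S_b,\qquad h(y)=y\wedge g(y)\ \text{ on }S_b .
\]
So $h\le V$ before $T_N$, and $\E[Y_N]\ge V(x)$. The payment is $K$ off $S_b$, and $y$ or $g(y)$ on $S_b$. Thus $R^x(\tau,\sigma)\ge Y_N$, and $J^x(\eta_{S_b},\sigma)\ge V(x)$.
\end{proof}

\section{The stopping regions}\label{sec:shape}

\begin{lemma}\label{lem:scale}
$V$ is continuous and nondecreasing, and $V(x)/x$ is strictly decreasing. If $K\le P$ then $V\ge K$, and if $K>P$ then $V(0+)=P$.
\end{lemma}

\begin{proof}
Fix $\tau,\sigma\in\RR$, noting that this set does not depend on $x$. Since $X^x=xX^1$, \eqref{eq:payoff} gives $J^x(\tau,\sigma)=c_0+c_1x$ with $c_0\in[p,\infty)$ and $c_1\in[0,\infty]$. Hence $J^x\le J^{\theta x}\le\theta J^x-(\theta-1)p$ for $\theta\ge1$. Taking $\inf_\sigma\sup_\tau$,
\[
V(x)\le V(\theta x)\le\theta V(x)-(\theta-1)p,
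\]
which proves the first sentence.

Letting $x\downarrow0$ in \eqref{eq:bellman}, dominated convergence gives $V(0+)=(1-q)P+q\,(V(0+)\wedge K)$. So either $V(0+)<K$ and then $P=V(0+)<K$, or $V(0+)\ge K$ and then $P\ge K$. This proves the second sentence.
\end{proof}

It follows that $h$ is continuous. Since $V-P=\Gamma(h-P)$, Lemma~\ref{lem:green} shows that $V$ is $C^2$ and
\begin{equation}\label{eq:ode}
\mathcal L_\lambda V+rP+\lambda h=0 .
\end{equation}

\begin{lemma}\label{lem:z}
Suppose that $K>P$. There is $z\in(0,K]$ such that $x<V(x)<K$ on $(0,z)$ and exactly one of the following holds:
\begin{enumerate}
\item[(i)] $V(z)=z$, $h(x)=x$ on $[z,K]$, and $([z,\infty),[K,\infty))$ is compatible;
\item[(ii)] $V(z)=K>z$, $h(x)=K$ on $[z,K]$, and $([K,\infty),[z,\infty))$ is compatible.
\end{enumerate}
In both cases $V(x)=P+(V(z)-P)(x/z)^\alpha$ on $(0,z]$, and
\begin{equation}\label{eq:key}
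V(z)-P=\frac{a-\alpha}{\alpha}\int_z^\infty\Big(\frac zy\Big)^{a}h'(y)\,dy .
\end{equation}
\end{lemma}

\begin{proof}
The condition $x<V(x)<K$ holds for small $x$ and fails at $x=K$. Let $z$ be the first point at which it fails. By continuity, either $V(z)=z$ or $V(z)=K>z$. In the first case $V(x)\le x$ for all $x\ge z$, because $V(x)/x$ decreases, and (i) follows. In the second case $V(x)\ge K$ for all $x\ge z$, because $V$ is nondecreasing, and (ii) follows.

Let $w=V-P$. On $(0,z]$ we have $h=V$, so \eqref{eq:ode} reads $\mathcal L_0w=0$, and $w$ is a combination of $x^\alpha$ and $x^\beta$. As $w$ is bounded near zero, $w(x)=w(z)(x/z)^\alpha$ there. In particular $zw'(z)=\alpha w(z)$. Now use the first equation in \eqref{eq:first} at $z$ with $f=h-P$, and integrate by parts:
\[
(\alpha-b)\,w(z)=\frac{\lambda}{sa}\left(w(z)+\int_z^\infty\Big(\frac zy\Big)^{a}h'(y)\,dy\right).
\]
There is no term from infinity, since $h(y)=o(y^a)$. Substituting $\lambda/s=(a-\alpha)(\alpha-b)$ from \eqref{eq:lambda} and rearranging gives \eqref{eq:key}.
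\end{proof}

\section{Pricing the bond}\label{sec:pricing}

Define
\[
\hat m=\frac{\alpha(a-1)}{a-\alpha},\qquad
\rho=\begin{cases}m/\hat m,&m>0;\\0,&m=0,\end{cases}\qquad
\hat K(m)=\begin{cases}P/(1-\rho),&\rho<1;\\ \infty,&\rho\ge1.\end{cases}
\]
Thus $\rho=\frac{a-\alpha}{\alpha}\int_1^\infty mu^{-a}\,du\ge0$, and $K\ge\hat K(m)$ if and only if $1-P/K\ge\rho$. For $j\in[0,1]$ let
\[
F_j(x)=\frac{rP+\lambda(1-j)K}{\lambda+r}+\lambda j\,\varphi(x),\qquad
\varphi(x)=\begin{cases}x/(\lambda+r-\mu),&\mu\ne\lambda+r;\\ -x\log x/(s+\mu),&\mu=\lambda+r.\end{cases}
\]
Since $\mathcal L_\lambda\varphi=-x$, the function $F_j$ solves \eqref{eq:ode} on any interval where $h(x)=jx+(1-j)K$. For $z\in(0,K]$ and $j\in\{0,1\}$, put $\ell=jz+(1-j)K$ and
\begin{equation}\label{eq:Vzj}
V_{z,j}(x)=\begin{cases}
P+(\ell-P)(x/z)^\alpha,&x\le z;\\
F_j(x)+A(x/z)^a+B(x/z)^b,&z<x\le K;\\
F_m(x)+C(x/K)^b,&x>K,
\end{cases}
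\end{equation}
where $A$, $B$ and $C$ are determined by
\begin{equation}\label{eq:ABC}
\begin{gathered}
A+B=\ell-F_j(z),\qquad aA+bB=\alpha(\ell-P)-zF_j'(z),\\
bC=aA(K/z)^a+bB(K/z)^b+K\big(F_j'(K)-F_m'(K)\big).
\end{gathered}
\end{equation}

\begin{theorem}[Hobson, Liang and Wang]\label{thm:main}
Under Assumption~\ref{ass} the game has a value $V(x)$ for every $x>0$, given as follows.

\smallskip\noindent
\emph{(Large $K$.)} Suppose that $K\ge\hat K(m)$. The equation
\begin{equation}\label{eq:xb}
1-\frac Pz=\rho+(1-m)\frac{a-\alpha}{\alpha}\int_1^{K/z}u^{-a}\,du
\end{equation}
has a unique positive solution $x_b$, and $P\le x_b\le K$. The pair $(\eta_{x_b},\gamma)$ is a saddle point, and $V=V_{x_b,1}$.

\smallskip\noindent
\emph{(Moderate $K$.)} Suppose that $P<K<\hat K(m)$. Then
\begin{equation}\label{eq:xf}
x_f=K\left(\frac{K-P}{\rho K}\right)^{1/a}
\end{equation}
is less than $K$. The pair $(\gamma,\eta_{x_f})$ is a saddle point, and $V=V_{x_f,0}$.

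\smallskip\noindent
\emph{(Small $K$.)} Suppose that $K\le P$. The pair $(\gamma,T_1)$ is a saddle point, and
\begin{equation}\label{eq:small}
V(x)=\begin{cases}
F_0(x)+\dfrac{m\lambda K}{s(a-b)a(a-1)}(x/K)^a,&x<K;\\[2ex]
F_m(x)+\dfrac{m\lambda K}{s(a-b)b(b-1)}(x/K)^b,&x\ge K,
\end{cases}
\end{equation}
where the terms containing $m$ as a factor are omitted if $m=0$.
\end{theorem}

\begin{proof}
The value is $V$ by Proposition~\ref{prop:verify}, which also turns each compatible pair into a saddle point.

Suppose first that $K\le P$. Then $V\ge K$ by Lemma~\ref{lem:scale}, so $([K,\infty),(0,\infty))$ is compatible and
\[
h(y)=K+m(y-K)^+=g(y)+m(K-y)^+ .
\]
Evaluate $V=p+\Gamma h$ by \eqref{eq:green}, using the first expression for $x<K$ and the second for $x\ge K$. This gives \eqref{eq:small}. The large case overlaps with this one only if $K=P$ and $m=0$. Then $V\equiv K$, the pair $([K,\infty),[K,\infty))$ is also compatible, $z=K$ solves \eqref{eq:xb}, and $V_{K,1}\equiv K$.

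Suppose now that $K>P$, and take $z$ from Lemma~\ref{lem:z}. Set $j=1$ in case (i) and $j=0$ in case (ii). Then $V(z)=\ell$, and $h'$ equals $j$ on $(z,K)$ and $m$ on $(K,\infty)$. Divide \eqref{eq:key} by $\ell$.
\begin{itemize}
\item In case (i) we obtain \eqref{eq:xb}. As $z\le K$, this gives $1-P/K\ge1-P/z\ge\rho$. Hence $K\ge\hat K(m)$ and $z\ge P$.
\item In case (ii) we obtain $1-P/K=\rho\,(z/K)^a$. As $P<K$ and $z<K$, this gives $0<1-P/K<\rho$. Hence $K<\hat K(m)$ and $z=x_f$.
\end{itemize}
One of the two cases must occur, so (i) holds for large $K$ and (ii) for moderate $K$. The solution of \eqref{eq:xb} is unique, because the left side is strictly increasing in $z$ and the right side is nonincreasing. The compatible pairs in Lemma~\ref{lem:z} give the stated saddle points.

It remains to see that $V=V_{z,j}$. On $(0,z]$ this is part of Lemma~\ref{lem:z}. By \eqref{eq:ode}, $V-F_j$ on $[z,K]$ and $V-F_m$ on $[K,\infty)$ are combinations of $x^a$ and $x^b$. The second has no $x^a$ term, since $V$ and $F_m$ are $O(1+mx)$. Finally, \eqref{eq:ABC} expresses the continuity of $V$ and $V'$ at $z$ and of $V'$ at $K$, and it remains valid when $z=K$.
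\end{proof}

\begin{remark}
In \cite{HLW} the value is also identified with that of a one-player problem. This is contained in the saddle point property. For large $K$, the rule $\eta_{x_b}\le\gamma$ attains $\sup_{\tau\le\gamma}J^x(\tau,\gamma)=V(x)$. For moderate and small $K$ respectively, $\eta_{x_f}$ and $T_1$ attain $\inf_{\sigma\le\gamma}J^x(\gamma,\sigma)=V(x)$.
\end{remark}

\section{Dependence on the proportion $m$}\label{sec:m}

The monotonicity results of \cite[Section 7.1]{HLW} can be read off from \eqref{eq:bellman}.

\begin{corollary}
Suppose that $\mu<\lambda+r$. Then $V(x)$ is nondecreasing in $m$. If $K>P$, the bondholder's threshold in Theorem~\ref{thm:main} is nondecreasing in $m$ and the firm's threshold is nonincreasing in $m$.
\end{corollary}

\begin{proof}
The function $\Phi f$ in the proof of Lemma~\ref{lem:fixed} is nondecreasing in both $f$ and $m$. Hence $V=\lim_n\Phi^n0$ is nondecreasing in $m$. For $K>P$, Lemma~\ref{lem:z} shows that the two thresholds are $K\wedge\inf\{x:V(x)\le x\}$ and $K\wedge\inf\{x:V(x)\ge K\}$.
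\end{proof}

\appendix
\section{Agreement with the published formul\ae}

Nothing above depends on this appendix. It checks that Theorem~\ref{thm:main} is the statement of \cite[Theorem 6.1]{HLW}, where $\eta_y$ is written $T_{N_y}$.

From the coefficients of $Q_\lambda$ and from $Q_0(\alpha)=0$ we have $\lambda+r=-sab$, $\mu=s(1-a-b)$ and $r=s\alpha(\alpha-a-b)$. Therefore
\begin{equation}\label{eq:vieta}
\begin{aligned}
\lambda+r-\mu&=s(a-1)(1-b),&\qquad \lambda+r-\mu b&=sb(b-1),\\
\alpha(\lambda+r)-br&=-s\alpha b(\alpha-b),&\qquad \lambda+r-\mu a&=sa(a-1).
\end{aligned}
\end{equation}
Together with \eqref{eq:lambda}, these give
\[
\hat m=\frac{(\lambda+r-\mu)(\alpha(\lambda+r)-br)}{\lambda(\lambda+r-\mu b)},
\]
which is the definition in \cite{HLW}. Hence $\hat K(m)$ and $x_f$ are the same as there.

If $\mu\ne\lambda+r$, multiplying \eqref{eq:xb} by $\hat mz$ turns it into
\[
(1-m)K(z/K)^a=P\hat m-(\hat m-1)z .
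\]
For $m<1$ this is the fixed point equation $f^m(z)=z$ of \cite{HLW}, and for $m=1$ it gives $x_b=P\hat m/(\hat m-1)$. If $\mu=\lambda+r$ then $a=1$ and $m=0$, and \eqref{eq:xb} becomes $\alpha(z-P)+(1-\alpha)z\log(z/K)=0$. Multiplying by $\alpha-b$ and using \eqref{eq:lambda} and \eqref{eq:vieta}, we recover the equation used in \cite{HLW} for that case:
\[
\Big(\alpha-\frac{br}{\mu}\Big)(z-P)+\frac{(1-b)\lambda}{s+\mu}\,z\log\frac zK=0 .
\]

The first two equations in \eqref{eq:ABC} have the solution
\[
A=\frac{\alpha(\ell-P)-zF_j'(z)-b(\ell-F_j(z))}{a-b},\qquad
B=\frac{a(\ell-F_j(z))-\alpha(\ell-P)+zF_j'(z)}{a-b}.
\]
On inserting $F_j$, the triple $(A,B,C)$ becomes $(A_{lar},B_{lar},C_{lar})$ of \cite{HLW} for $j=1$, and $(A_{mod},B_{mod},C_{mod})$ for $j=0$. For $j=m=1$ the absence of an $x^a$ term on $[z,\infty)$ gives $A=0$, and \eqref{eq:Vzj} reduces to the two-piece formula stated there. By \eqref{eq:vieta}, the two coefficients in \eqref{eq:small} are $mA_{sma}$ and $mB_{sma}$.

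\end{document}
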